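# Should the Master Show the Counter? Sharp Thresholds for Sequential Smartphone Collaboration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master who needs data from at least $n_0$ of $N$ users offers a total reward, which the collaborators share if enough of them join. Duan et al. analyzed this game with sealed responses. We ask whether the master should let each arriving user see how many have already joined. We answer for large populations, with $n_0$ proportional to $N$ and i.i.d. private costs whose density is bounded, continuous and positive on an interval starting at zero.

If collaborators bear their costs even when the collaboration fails, the counter hurts. We determine the critical fraction of users that a given reward can secure. It is strictly below the fraction secured in the best sealed equilibrium, but within a factor $e$ of it. If costs are borne only on success, the counter helps. It divides the master's optimal safety margin by $\sqrt{1+\kappa}$, where $\kappa$ is the elasticity of participation.

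**Index Terms:** data acquisition, reward sharing, sequential games, disclosure, sharp thresholds

## 1 Introduction

A live traffic map is useful only if enough smartphones report to it. Duan, Kubo, Sugiyama, Huang, Hasegawa and Walrand [1] proposed recruiting them with a total reward $R$, divided equally among the collaborators provided there are at least $n_0$. They considered two payoff models. In Model (A), a collaborator incurs her cost only if the collaboration succeeds. In Model (B), she incurs it in any case.

Responses in [1] are sealed, and its authors remark that the game becomes hard to analyze if users can track the number of commitments. Yet displaying that number is the master's own choice, and it has two opposite effects. A low count suggests that the collaboration may fail, but it also promises a larger share. We ask which effect wins, and by how much.

The main results are these. All but the first assume a smooth cost distribution (Assumption 1) and a large population.

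- *Pace of recruitment with a fixed share:* For any cost distribution, we identify the pace of recruitment that a fixed payment on success sustains under a counter. We bound it in general and compute it for two families (Theorem 1).
- *Sharp threshold in Model (B):* The success probability passes from nearly one to exponentially small at a critical value of $n_0/N$, given by an integral of the pace (Theorem 2). For uniform costs and small $n_0/N$, the counter multiplies the necessary reward by a factor between about $16/9$ and $e$.
- *Benefit in Model (A):* In the range of rewards relevant to the master, the counter raises the failure probability to the power $1+\kappa+o(1)$ (Theorem 3). This determines his optimal profit to second order (Theorem 4).

### 1.1 Related Work

The closest work concerns all-or-nothing crowdfunding, where a backer's benefit does not shrink as others join. Alaei, Malekian and Mostagir [2] introduced anticipatory random walks and proved inequalities showing that the success probability is bimodal. Our fixed-share game is of their type, and the concentration bound in Appendix A is a version of their bimodality. Du, Hu and Wu [3] exhibit a related cascade effect. Ellman and Fabi [4] allow heterogeneous bidding costs and show that either disclosure or secrecy can be preferable. That a counter can cause failure is therefore known. To our knowledge, the exact large-population threshold for smooth costs, the factor-$e$ guarantee and the results for Model (A) are new.

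Our recursion resembles the rank-based particle systems studied by Stolyar [5]. There a conservation law fixes the speed, at the analogue of our lower bound in Theorem 1(ii). That law fails here, and the speed must be constructed. We borrow the picture of a shock moving through characteristics from the theory of conservation laws [6]. Proposition 1 uses a discrete analogue of the Hopf–Cole substitution.

## 2 Collaboration When Costs Are Sunk

### 2.1 System Model

There are $N$ users with private i.i.d. costs $C_i\ge0$ and distribution function $F$. In Stage I, the master announces $R$ and his requirement $n_0$. In Stage II, users decide whether to join. If $n$ join, the master earns $(V-R)\mathbf 1_{\{n\ge n_0\}}$, and collaborator $i$ earns

$$\text{(A)}\quad (R/n-C_i)\mathbf 1_{\{n\ge n_0\}},\qquad\qquad \text{(B)}\quad (R/n)\mathbf 1_{\{n\ge n_0\}}-C_i .$$

Other users earn zero, and indifferent users join.

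With a *public counter*, users decide once, in a fixed known order, and each sees how many have joined. State $(k,r)$ means that $k$ users have joined and $r$ have yet to decide. We write $\sigma_r(k)$ for the success probability from that state.

Except in Theorem 1, we assume the following.

**Assumption 1.** $F$ is $L$-Lipschitz on $[0,\infty)$, $F(0)<1$, and $F$ has a continuous positive derivative $f$ on $(0,\bar c)$, where $\bar c=\sup\{c:F(c)<1\}\le\infty$.

An atom at zero is allowed. A *large population* means

$$N\to\infty,\qquad n_0/N\to a\in(0,1),\qquad R/N\to\rho\in(0,\bar c).$$

### 2.2 Collaboration under Sealed Responses

Define $w_s$ and $a_s$ by

$$w_sF(w_s)=\rho,\qquad a_s=F(w_s)=\rho/w_s .$$

In both models, $a_s$ is the critical fraction under sealed responses. If $a>a_s$, then $F(\rho/a)<a$, so too few users have costs below the largest possible share $R/n_0$.

If $a<a_s$ and the others use a cost threshold $w$ near $w_s$, a joiner's expected share tends to $\rho/F(w)$. The intermediate value theorem gives a symmetric equilibrium whose threshold tends to $w_s$, and it succeeds with probability tending to one. Model (B) may have worse equilibria too. Following [1], we use the best as the benchmark.

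### 2.3 Collaboration under a Public Counter with a Fixed Share

Consider Model (B) with a counter. Let $v_r(k)$ be the expected reward of an existing collaborator in state $(k,r)$. The user deciding in state $(k,r+1)$ joins exactly when her cost is at most $v_r(k+1)$. Backward induction gives a unique equilibrium, with $v_0(k)=(R/k)\mathbf 1_{\{k\ge n_0\}}$ and

$$v_{r+1}=Tv_r,\qquad (Tu)(k)=H\big(u(k),u(k+1)\big),\qquad H(x,y)=x+F(y)(y-x).\tag{1}$$

We first replace the share $R/n$ by a constant $w>0$. Let $P_w(j,r)$ be the success probability when $j$ more collaborators are needed from $r$ users. Then $P_w(j,0)=\mathbf 1_{\{j\le0\}}$ and

$$P_w(j,r+1)=P_w(j,r)+F\big(wP_w(j-1,r)\big)\big(P_w(j-1,r)-P_w(j,r)\big).\tag{2}$$

**Definition 1 (Pace).** Put $m_r(w)=\frac1r\sum_{j\ge1}P_w(j,r)$. The pace sustained by $w$ is $s(w)=\limsup_r m_r(w)$.

**Theorem 1 (Fixed Share).** *Let $F$ be any cost distribution.*

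*(i) The pace is nondecreasing. For $0<w'<w$, $\epsilon>0$ and all large $r$,*

$$P_w(j,r)\ge1-e^{-\epsilon^2r}\ \text{ if } j\le(s(w')-\epsilon)r,\qquad P_w(j,r)\le e^{-\epsilon^2r}\ \text{ if } j\ge(s(w)+\epsilon)r .$$

*(ii) $s(w)\ge\frac1w\int_0^wF(c)\,dc$.*

*(iii) Suppose $F$ is continuous on $[0,w]$, and that on $(0,w]$ we have $0<F<1$ and $1/F$ is convex. Then*

$$s(w)\le\int_0^w\frac{F^2}{1-F}\,dc\Big/\int_0^w\frac{F}{1-F}\,dc,$$

*with equality if $1/F$ is affine.*

*(iv) Suppose $F(c)=p\mathbf 1_{\{c\ge c_0\}}$ on $[0,w]$, with $0<c_0<w$ and $0<p<1$. Then*

$$s(w)=\sup\Big\{y\ge0:\ \sum_{t\ge1}\tfrac1t\Pr\big(\mathrm{Bin}(t,p)<yt\big)\le\log\frac{w}{pc_0}\Big\}.$$

*(v) Under Assumption 1, the gap $\Delta=F-s$ is bounded away from zero on compact subsets of $(0,\bar c)$.*

Appendix A contains the proof. Users who are sure of success join at rate $F(w)$, so (v) says that a counter sustains strictly less. The convexity in (iii) holds for every log-concave $F$.

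Part (iv) covers users who either have one common cost or are unavailable. Its series jumps at every rational $y\in(0,p)$. The pace therefore stays at each such rational over a whole interval of shares.

### 2.4 Collaboration under a Public Counter with a Shared Reward

#### 2.4.1 Analysis of Stage II

For $w_s\le w<\bar c$, define

$$J(w)=\int_{w_s}^{w}\frac{\rho}{z^2\Delta(z)}\exp\Big(\int_{w_s}^{z}\frac{f(c)}{\Delta(c)}\,dc\Big)dz .\tag{3}$$

Let $w_p=\sup\{w\in[w_s,\bar c):J(w)<1\}$ and $a_p=\rho/w_p$.

**Theorem 2 (Sharp Threshold in Model (B)).** *Consider a large population with a public counter, under Assumption 1.*

- *If $a<a_p$, the success probability tends to one.*
- *If $a>a_p$, the success probability is at most $e^{-\Omega(N)}$.*

*Moreover,*

$$\frac1e<\exp\Big(-\frac{\mathbb E[C\mid C\le w_s]}{w_s}\Big)\le\frac{a_p}{a_s}<1.\tag{4}$$

Appendix B contains the proof. For $a_p<a<a_s$, showing the counter turns almost certain success into almost certain failure.

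Intuitively, a narrow front separates hopeless states from safe ones. If the anticipated share is $w$, the front advances at pace $s(w)$, while the count in safe states grows at the higher rate $F(w)$. A collaboration that starts safely must therefore overshoot $n_0$, which dilutes the share. The integral (3) accounts for this dilution along the front.

When $1/F$ is affine on the support, Theorem 1(iii) makes (3) explicit. In that case even the finite game can be solved.

**Proposition 1 (Exact Solution).** *Suppose $0<F<1$ and $1/F$ is affine on $[0,R/n_0]$. In Model (B) with a counter, the users' decisions are exchangeable, and*

$$\Pr(n=m)\ \propto\ \binom Nm\prod_{j=1}^m\frac{F(v_0(j))}{1-F(v_0(j))},\qquad 0\le m\le N.$$

#### 2.4.2 Analysis of Stage I

For $F(0)<a<1$, the critical reward per user under sealed responses is $aF^{-1}(a)$. The counter raises it by a constant factor.

**Corollary 1 (Price of the Counter).** *In the setting of Theorem 2, let $F(0)<a<1$. There is $\epsilon>0$ such that the success probability vanishes whenever $\rho\le(1+\epsilon)aF^{-1}(a)$.*

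*For uniform costs on $[0,1]$, the sealed critical reward is $a^2$. Given $\epsilon>0$ and sufficiently small $a$, the success probability with a counter tends to zero if $\rho\le(16/9-\epsilon)a^2$, and to one if $ea^2<\rho<1$.*

Appendix C proves Proposition 1 and Corollary 1.

## 3 Collaboration When Costs Are Paid Only on Success

### 3.1 Analysis of Stage II

In Model (A), a user compares her cost with her expected share conditional on success. Decisions made after success has become impossible do not affect payoffs. The benchmark is the sealed symmetric equilibrium of [1, Theorem 4], whose threshold equals this conditional share.

Fix $a\in(F(0),1)$ and put

$$c_a=F^{-1}(a),\qquad \kappa=\frac{c_af(c_a)}a,\qquad \Lambda=\sqrt{N\log N},\qquad \beta_s=c_a\frac{1+\kappa}{\kappa}\sqrt{a(1-a)} .$$

Here $\kappa$ is the elasticity of participation with respect to the share.

**Theorem 3 (Stage II in Model (A)).** *Under Assumption 1, the critical fraction in a large population with a counter is still $a_s$. If $n_0=\lceil aN\rceil$ and $R=ac_aN+(\beta+o(1))\Lambda$ with $\beta>0$, the failure probability is*

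$$N^{-\beta^2/(2\beta_s^2)+o(1)}\ \text{ with sealed responses},\qquad N^{-(1+\kappa)\beta^2/(2\beta_s^2)+o(1)}\ \text{ with a counter}.$$

An early shortfall now makes later users more willing to join, so they repair part of it. For uniform costs on $[0,1]$ we have $\kappa=1$, and the counter roughly squares the failure probability.

### 3.2 Analysis of Stage I

**Theorem 4 (Stage I in Model (A)).** *Under Assumption 1, let $n_0=\lceil aN\rceil$ and $V=\nu N$ with $\nu>ac_a$. The master's optimal expected profit is*

$$V-ac_aN-(\beta^*+o(1))\sqrt{N\log N},$$

*where $\beta^*=\beta_s$ with sealed responses and $\beta^*=\beta_s/\sqrt{1+\kappa}$ with a counter.*

Appendix D proves both theorems.

## 4 Conclusion

In a large population with smooth costs, the value of the counter depends on when costs are incurred. If they are sunk, the counter raises the necessary reward by order $N$ relative to the best sealed equilibrium. If they are paid only on success, it saves order $\sqrt{N\log N}$.

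We have not determined the behavior at $a=a_p$, or whether $1/e$ in (4) is the best universal constant. Counters that are refreshed only occasionally, and users who choose when to decide, are natural extensions.

## Appendix A: Proof of Theorem 1

Sequences are nonnegative and indexed by $\mathbb Z$. Since $(Tu)(k)$ lies between $u(k)$ and $u(k+1)$, the map $T$ preserves monotonicity in either direction. For the same reason, $\sigma_r$ is nondecreasing, and $P_w(j,r)$ is nonincreasing in $j$ and nondecreasing in $r$. Note that

$$T^r\big(w\mathbf 1_{\{\cdot\ge k_0\}}\big)(k)=wP_w(k_0-k,r).$$

**Lemma 1 (Comparison).** *Let $F\le\hat F$ have operators $T,\hat T$. If $u\le\hat u$ and one of these sequences is nondecreasing, then $Tu\le\hat T\hat u$.*

*Proof.* The weight on coordinate $k+1$ rises from $F(u(k+1))$ to $\hat F(\hat u(k+1))$. Raising this weight increases the average of a nondecreasing sequence. Replacing $u$ by $\hat u$ at a fixed weight also increases the average. Make the two changes in the order that changes the weight on the nondecreasing sequence. ∎

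**Part (i).** Apply Lemma 1 to (2). It shows that $P_w$ increases with the function $z\mapsto F(wz)$ on $[0,1]$. In particular, $m_r$ and $s$ are nondecreasing.

*Concentration.* Let $X_0=0$. Given $X_r=i$, let the next increment be $1$ with probability $q_r(i)=F(wP_w(i,r))$, and $0$ otherwise. By (2), $\Pr(X_r\ge j)=P_w(j,r)$, so $\mathbb EX_r=rm_r(w)$.

The function $q_r$ is nonincreasing. Hence, for either sign of $\lambda$, the functions $e^{\lambda i}$ and $1+q_r(i)(e^\lambda-1)$ are oppositely ordered. Chebyshev's association inequality gives

$$\mathbb Ee^{\lambda X_{r+1}}\le\mathbb Ee^{\lambda X_r}\,\big(1+(e^\lambda-1)\mathbb Eq_r(X_r)\big).$$

So the moment generating function of $X_r$ is at most that of a sum of $r$ independent Bernoulli variables with the same total mean. Hoeffding's bound yields, for $t\geq0$,

$$\Pr\big(\pm(X_r-rm_r(w))\ge t\big)\le e^{-2t^2/r}.\tag{5}$$

*Concatenation.* Put $\hat w=wP_w(j,r)$. Then $wP_w(-k,r)\ge\hat w\mathbf 1_{\{k\ge-j\}}$. Applying $T^{r'}$ and Lemma 1 gives

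$$P_w(j+j',r+r')\ge P_w(j,r)\,P_{\hat w}(j',r').\tag{6}$$

Let $\epsilon_r=e^{-2r^{1/3}}$, and take $r$ large enough that $(1-\epsilon_r)^{r^3}\ge1-1/r$. Put $w^-=w(1-1/r)$ and $j=\lfloor rm_r(w^-)-r^{2/3}\rfloor$. By (5), $P_z(j,r)\ge1-\epsilon_r$ for all $z\ge w^-$. Induction using (6) gives

$$P_w(ij,ir)\ge(1-\epsilon_r)^i\ge1-1/r\qquad(i\le r^3).$$

For $r^2\le\ell\le r^4$, take $i=\lfloor\ell/r\rfloor$. Then $\ell m_\ell(w)\ge(1-1/r)ij$, so

$$m_\ell(w)\ge m_r\big(w(1-1/r)\big)-2r^{-1/3}.$$

The required size of $r$ does not depend on $w$. Iterating along $r,r^2,r^4,\dots$ gives

$$m_\ell(w)\ge m_r\big(w(1-2/r)\big)-4r^{-1/3}\qquad\text{for all }\ell\ge r^2 .$$

Thus $\liminf_\ell m_\ell(w)\ge s(w')$ whenever $w'<w$. Together with (5), this proves (i).

**Part (ii).** The expected increment of $X_r$ is

$$\sum_iF\big(wP_w(i,r)\big)\big(P_w(i,r)-P_w(i+1,r)\big).$$

This is an upper Riemann sum for $\int_0^1F(wz)\,dz$.

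**Part (iii).** Put $\phi(z)=\int_0^zF/(1-F)$ and $\psi(z)=\int_0^zF^2/(1-F)$, so that $\phi'-\psi'=F$. For $0<x\le y\le w$, convexity gives

$$\frac1{F(H(x,y))}\le\frac{1-F(y)}{F(x)}+1 .$$

Equivalently, $(1-F(y))\,\phi'(H(x,y))\ge F(x)$. Hence $\phi(H(x,y))-\phi(x)+\psi(x)$ is nondecreasing in $x\in[0,y]$. At $x=y$ it equals $\psi(y)$. Therefore

$$\phi(H(x,y))-\phi(x)\le\psi(y)-\psi(x).$$

Take $x=wP_w(j,t)$ and $y=wP_w(j-1,t)$, and sum over $j\ge1$ and $0\le t<r$. The sums telescope to

$$\sum_{j\ge1}\phi\big(wP_w(j,r)\big)\le r\psi(w).$$

We have $|\phi(wz)-z\phi(w)|=O(\min(z,1-z))$. By (5), the left side is therefore $\phi(w)\,rm_r(w)+O(\sqrt r)$. This proves the bound. If $1/F$ is affine, each inequality above is an equality.

**Part (iv).** Let $B_t$ count the users with cost $c_0$ among the next $t$. Put $z=c_0/w$ and $A(y)=\Pr(B_t\ge yt\text{ for all }t\ge1)$. Sparre Andersen's identity [7] states that any random walk $S_t$ with i.i.d. steps satisfies

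$$\Pr(S_t\le0\text{ for all }t\ge1)=\exp\Big(-\sum_{t\geq1}\tfrac1t\Pr(S_t>0)\Big).$$

Taking $S_t=yt-B_t$, we must show that $s(w)=\sup\{y:A(y)\ge pz\}$.

Suppose $y>0$ and $A(y)\ge pz$. We claim that a user with cost $c_0$ joins whenever $j\le yr$, where $r$ counts her too. Assume this for smaller $r$. If she joins, the state stays in that region until the end with probability at least $A(y)/p\ge z$, and then the collaboration succeeds. So she does join. It follows that $P_w(\lfloor yr\rfloor,r)\ge A(y)$, and (i) gives $s(w)\ge y$.

Suppose instead that $A(y)<pz$. Choose $t_0$ with $\Pr(B_t\ge yt\text{ for all }t\le t_0)<pz$. Let $j_r$ be the largest $j$ with $P_w(j,r)>0$. At $(j_r,r)$ a user with cost $c_0$ joins, since otherwise monotonicity in $r$ would stop all later users too. Hence $P_w(j_r,r)\ge pz$.

If $j_r-yr$ were unbounded above, some $r\ge t_0$ would satisfy $j_{r-t}\le j_r-yt$ for all $t\le r$. Success from $(j_r,r)$ would then require $B_t\ge yt$ for all $t\le r$, which has probability below $pz$. This is a contradiction. So $rm_r(w)\le j_r\le yr+O(1)$, and $s(w)\le y$.

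**Part (v).** For a compact $K\subset(0,\bar c)$, Assumption 1 gives $\delta>0$ with

$$F(c)\le\hat F(c):=F(w)-\delta(w-c)\qquad(0\le c\le w,\ w\in K).$$

By comparison and (iii), $s(w)$ is at most the average of $\hat F$ over $[0,w]$ with weight $\hat F/(1-\hat F)$. This average is continuous in $w$ and strictly below $F(w)$. ∎

## Appendix B: Proof of Theorem 2

### B.1 The share in safe states

Let $h(y)=\rho/\min(\max(y,a),2)$. For $\tau\in[0,1]$, let $W(x,\tau)$ solve

$$W=h\big(x+\tau F(W)\big).$$

The map $z\mapsto z-h(x+\tau F(z))$ increases with slope at least one. So $W$ is unique, continuous, and nonincreasing in $x$.

Put $\tilde v_0(k)=R/\min(\max(k,n_0),2N)$. Counts above $N$ are unreachable, so we may take $v_0=\tilde v_0\mathbf 1_{\{k\ge n_0\}}$ on all of $\mathbb Z$.

**Lemma 2.** *Uniformly in $k\in\mathbb Z$ and $0\le r\le N$,*

$$-\frac R{n_0}\big(1-\sigma_r(k)\big)-o(1)\le v_r(k)-W(k/N,r/N)\le o(1).$$

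*Proof.* Let $\tilde v_r=T^r\tilde v_0$. It is nonincreasing and at least $R/(2N)$. Put $D=R/n_0^2=O(1/N)$.

*Step 1.* The property $u(k)-u(k+1)\le D$ for all $k$ is preserved by $T$. Indeed, with $u_i=u(k+i)$,

$$(Tu)(k)-(Tu)(k+1)=(1-F(u_1))(u_0-u_1)+F(u_2)(u_1-u_2).$$

If $u_2\le u_1$, the two weights sum to at most one. Otherwise the last term is nonpositive. So both $v_r$ and $\tilde v_r$ have this property.

*Step 2.* Run from $(k,r)$ the chain whose joining probabilities are given by $\tilde v$, and put $z=\tilde v_r(k)$. Along this chain, $\tilde v$ is a martingale with increments at most $D$ in absolute value. Every joining probability is therefore within $O(N^{-1/2})$ of $F(z)$ in mean, and the final count satisfies $\mathbb E|n-k-rF(z)|=O(\sqrt N)$. Hence

$$z=\mathbb E\tilde v_0(n)=h\big(k/N+F(z)r/N\big)+o(1),$$

which gives $z=W(k/N,r/N)+o(1)$.

*Step 3.* If $y\ge x-D$ and $y'\ge\max(y,R/(2N))$, then for large $N$

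$$H(x,y')-H(x,y)=F(y')(y'-y)+(F(y')-F(y))(y-x)\ge(y'-y)(F(y')-LD)\ge0 .$$

Also, $H$ is nondecreasing in $x$. By Step 1 and induction, $E_r:=\tilde v_r-v_r\ge0$.

*Step 4.* Put $q=F(v_r(k+1))$ and $\tilde q=F(\tilde v_r(k+1))\ge q$. Then

$$E_{r+1}(k)=(1-q)E_r(k)+qE_r(k+1)+(\tilde q-q)\big(\tilde v_r(k+1)-\tilde v_r(k)\big).$$

The last term is nonpositive. So $E_r(k)$ is at most the equilibrium expectation of $E_0(n)$, which is $(R/n_0)(1-\sigma_r(k))$. ∎

### B.2 Small errors in hopeless states

**Lemma 3.** *Let $u$ be nondecreasing, $0<\lambda<1$, $\eta\ge0$ and $v\le\lambda u+\eta$. If $4Lt\eta\le1-\lambda$, then $T^tv\le\lambda T^tu+2\eta$.*

*Proof.* Write $x=u(k)\le y=u(k+1)$. By Lemma 1,

$$(Tv)(k)\le\lambda(Tu)(k)+\eta+\lambda\big(F(\lambda y+\eta)-F(y)\big)(y-x).$$

The last term is nonpositive if $y\ge\eta/(1-\lambda)$, and at most $L\eta^2/(1-\lambda)$ otherwise. So while the additive error is at most $2\eta$, each step increases it by at most $4L\eta^2/(1-\lambda)$. ∎

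### B.3 Following the front

A *track* for $(\rho',a')$ is a continuous nonincreasing function $w:[0,1]\to(0,\infty)$ such that

$$x(\tau):=a'-\int_0^\tau s(w(t))\,dt\qquad\text{satisfies}\qquad x(\tau)+\tau F(w(\tau))=\frac{\rho'}{w(\tau)}\in[a',2].\tag{7}$$

**Lemma 4.** *(a) If a track with $\rho'<\rho$ and $a'>a$ has $x(1)<0$, then $\sigma_N(0)\to1$.*

*(b) If a track with $\rho'>\rho$ and $a'<a$ has $x(1)>0$, then $\sigma_N(0)\le e^{-\Omega(N)}$.*

*Proof.* In case (a), (7) gives $h(x+\tau F(w))=w\rho/\rho'>w$, so $W(x(\tau),\tau)>w(\tau)$. In case (b), it gives $h(x+\tau F(w))\le w\rho/\rho'<w$, so $W(x(\tau),\tau)<w(\tau)$. In each case the gap is at least some $3\delta>0$ on $[0,1]$.

Choose $\epsilon$ with $1/\epsilon$ an integer and two properties: $w$ varies by at most $\delta$ on intervals of length $\epsilon$, and $W$ changes by at most $\delta$ when $x$ moves up to $3\epsilon$ from the track. Put

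$$x_i=x(i\epsilon),\qquad w_i=w(i\epsilon),\qquad r_i=\lfloor i\epsilon N\rfloor,\qquad \ell=r_{i+1}-r_i .$$

Since $s$ is nondecreasing,

$$\epsilon s(w_{i+1})\le x_i-x_{i+1}\le\epsilon s(w_i).\tag{8}$$

*(a)* We show by induction on $i$ that $\sigma_{r_i}(\lceil(x_i+\zeta)N\rceil)\to1$ for every $\zeta>0$. This holds at $i=0$ because $a'>a$.

Assume it for $i$. Take $0<\zeta<\epsilon$ and $k_i=\lceil(x_i+\zeta)N\rceil$. For large $N$, Lemma 2 gives $v_{r_i}\ge\hat w:=w_i+\delta$ on $[k_i,k_i+\ell]$. The value $(T^tu)(k)$ depends only on $u$ restricted to $[k,k+t]$. So Lemma 1 gives

$$v_{r_i+t}(k)\ge\hat wP_{\hat w}(k_i-k,t)\qquad(k\le k_i,\ t\le\ell).$$

During these $\ell$ decisions, as long as the count is below $k_i$, users thus join at least as readily as in the game with fixed share $\hat w$ and target $k_i$. Couple the two counts by using the same uniform variable whenever they coincide. Steps are $0$ or $1$, so the counts cannot cross. Therefore

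$$\sigma_{r_{i+1}}(k)\ge P_{\hat w}(k_i-k,\ell)\,\sigma_{r_i}(k_i).$$

For $k=\lceil(x_{i+1}+2\zeta)N\rceil$, (8) gives $k_i-k\le(\epsilon s(w_i)-\zeta)N+1$. The right side tends to one by Theorem 1(i). As $\zeta$ is arbitrarily small, the induction is complete. Since $x(1)<0$, (a) follows.

*(b)* We show by induction that $\sup_{k\le(x_i-\zeta)N}v_{r_i}(k)\le e^{-\Omega(N)}$ for every $\zeta>0$. This holds at $i=0$ because $a'<a$.

Assume it for $i$. Take $0<\zeta<\epsilon$ and $k_i=\lfloor(x_i-\zeta)N\rfloor$. For $k\ge k_i$, Lemma 2 gives $v_{r_i}(k)\le w_i-2\delta+o(1)\le w_{i+1}-\delta/2$. Hence

$$v_{r_i}\le\lambda w_{i+1}\mathbf 1_{\{\cdot\ge k_i\}}+\eta,\qquad\lambda=1-\frac{\delta}{2w_{i+1}},\quad\eta=e^{-\Omega(N)}.$$

Lemma 3 gives $v_{r_{i+1}}(k)\le w_{i+1}P_{w_{i+1}}(k_i-k,\ell)+2\eta$. For $k\le(x_{i+1}-2\zeta)N$, (8) gives $k_i-k\ge(\epsilon s(w_{i+1})+\zeta)N-1$. Theorem 1(i) completes the induction. Since $x(1)>0$ and $v_N(0)\ge(R/N)\sigma_N(0)$, (b) follows. ∎

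### B.4 Constructing the tracks

Let $0<a'<1$ and $\rho'/a'<\bar c$. For $0<w\le\rho'/a'$, put

$$\Theta(w)=\int_w^{\rho'/a'}\frac{\rho'}{z^2\Delta(z)}\exp\Big(\int_w^z\frac f\Delta\Big)dz .$$

By Theorem 1(v), $\Theta$ is decreasing and locally bi-Lipschitz, with $\Delta\Theta'=-\rho'/w^2-\Theta f$ almost everywhere. Since $\Delta\le1$, we have $\Theta(w)\ge\rho'/w-a'$. So its inverse $w(\tau)$ is defined on $[0,1]$ and satisfies $\rho'/w(\tau)\in[a',2]$. Furthermore,

$$\frac{d}{dw}\Big(\frac{\rho'}w-\Theta F\Big)=(\Delta-F)\Theta'=-s\,\Theta' .$$

Integrating gives (7), so $w(\tau)$ is a track.

Let $w_s'F(w_s')=\rho'$, and suppose $w_s'<\rho'/a'$. Since $x(1)=\rho'/w(1)-F(w(1))$, we have $x(1)<0$ if $\Theta(w_s')>1$, and $x(1)>0$ if $\Theta(w_s')<1$. The quantity $\Theta(w_s')$ is continuous in $\rho'$ and equals $J(\rho/a')$ at $\rho'=\rho$.

The function $J$ is continuous and strictly increasing, with $J(w_s)=0$. Thus $w_p>w_s$, that is, $a_p<a_s$. There are three cases.

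- If $a>a_p$, choose $a'\in(a_p,\min(a,a_s))$. Then $J(\rho/a')<1$, and Lemma 4(b) applies with $\rho'$ slightly above $\rho$.
- If $a<a_p$ and $w_p<\bar c$, choose $a'\in(a,a_p)$ with $\rho/a'<\bar c$. Then $J(\rho/a')>1$, and Lemma 4(a) applies with $\rho'$ slightly below $\rho$.
- If $a<a_p$ and $w_p=\bar c$, then $\bar c$ is finite. Choose $a'\in(a,a_p)$ and $\rho'=a'\bar c<\rho$. By (2), $P_{\bar c}(r,r)=1$, so $s(\bar c)=1$. Hence $w\equiv\bar c$ is a track with $x(1)=a'-1<0$, and Lemma 4(a) applies.

### B.5 The lower bound in (4)

Let $Q(z)=\int_0^zcf(c)\,dc=zF(z)-\int_0^zF$. Theorem 1(ii) gives $\Delta(z)\le Q(z)/z$, and hence $f/\Delta\ge Q'/Q$. Substituting in (3),

$$J(w)\ge\int_{w_s}^w\frac{\rho}{zQ(z)}\cdot\frac{Q(z)}{Q(w_s)}\,dz=\frac{\rho}{Q(w_s)}\log\frac w{w_s}.$$

Therefore

$$\log\frac{a_s}{a_p}=\log\frac{w_p}{w_s}\le \frac{Q(w_s)}\rho=\frac{\mathbb E[C\mid C\le w_s]}{w_s}<1 .\qquad∎$$

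## Appendix C: Proofs of Proposition 1 and Corollary 1

**Proposition 1.** For $k\ge0$, define

$$Z_0(k)=\prod_{j=1}^k\frac{F(v_0(j))}{1-F(v_0(j))},\qquad Z_{r+1}(k)=Z_r(k)+Z_r(k+1).$$

We claim that $1/F(v_r(k))=1+Z_r(k-1)/Z_r(k)$ for $k\ge1$. This holds at $r=0$. If it holds at $r$, the joining probability in state $(k,r+1)$ is $q=Z_r(k+1)/Z_{r+1}(k)$. Since $1/F$ is affine, (1) gives

$$\frac1{F(v_{r+1}(k))}=\frac{1-q}{F(v_r(k))}+1=\frac{Z_r(k)}{Z_{r+1}(k)}\cdot\frac{Z_{r+1}(k-1)}{Z_r(k)}+1,$$

which is the claim at $r+1$. The probability of any decision sequence with $m$ collaborators now telescopes to $Z_0(m)/Z_N(0)$. ∎

**Corollary 1.** If $\rho\le aF^{-1}(a)$, then $a_p<a_s\le a$. As $\rho$ decreases to $aF^{-1}(a)$, both $w_s$ and $\rho/a$ tend to $F^{-1}(a)$, so $J(\rho/a)\to0$. Thus $a_p<a$ for slightly larger rewards as well.

For uniform costs, $a_s=w_s=\sqrt\rho$, and (4) gives $a_p\ge\sqrt{\rho/e}$. In the other direction, Theorem 1(iii) gives $s(z)\le(2/3+O(z))z$. Fix $0<\theta<1/3$. For small $\rho$ we have $w_p\le ew_s<1$ and $\Delta(z)\ge\theta z$ on $[w_s,w_p]$. Then (3) yields

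$$1=J(w_p)\le\frac{(w_p/w_s)^{1/\theta-2}-1}{1-2\theta}.$$

Letting $\theta\uparrow1/3$ gives $a_p\le(3/4+o(1))\sqrt\rho$ as $\rho\to0$. Both claims follow from Theorem 2. ∎

## Appendix D: Proofs of Theorems 3 and 4

### D.1 The conditional share

Put $g(y)=R/\max(y,n_0)$, which is $D$-Lipschitz with $D=R/n_0^2$. Put $\Gamma=F\circ g$, and let $n^*$ be the unique solution of $n^*=N\Gamma(n^*)$.

Consider any chain on states $(k,r)$, with $k\in\mathbb Z$ and $r\le N$, whose joining probabilities are positive. From each state, define

$$\mu_r(k)=\mathbb E[n],\qquad \omega_r(k)=\mathbb E[R/n\mid n\ge n_0].$$

Set $\omega_r(k)=R/n_0$ if success is impossible. Then $\omega_0=g$, and $\omega_{r+1}(k)$ is a convex combination of $\omega_r(k)$ and $\omega_r(k+1)$. So $\omega_r$ is nonincreasing.

With a counter, the equilibrium joining probability in state $(k,r+1)$ is $F(\omega_r(k+1))$. We may use this rule also where success is impossible. These probabilities are positive and nonincreasing in $k$.

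**Lemma 5.** *Suppose the joining probabilities are positive and nonincreasing in $k$. Then $0\le\mu_r(k+1)-\mu_r(k)\le1$, the variance of $n$ from any state is at most $N/4$, and uniformly*

$$\omega_r(k)=g(\mu_r(k))+O(N^{-1/2}).$$

*Proof.* A difference of adjacent values of $\mu_{r+1}$ combines two such differences of $\mu_r$. The weights are $1-q(k)$ and $q(k+1)$, where $q$ is the joining probability, and they sum to at most one. Induction gives the first claim. Each increment of the martingale $\mu$ therefore has conditional variance at most $1/4$, which gives the second.

If $\sigma_r(k)\ge1/2$, then

$$|\omega_r(k)-g(\mu_r(k))|\le2D\,\mathbb E|n-\mu_r(k)|\le D\sqrt N .$$

Otherwise, let $k'>k$ be least with $\sigma_r(k')\ge1/2$. Chebyshev's inequality gives $\mu_r(k'-1)\le n_0+\sqrt N$, so $\mu_r(k)\le\mu_r(k')\le n_0+\sqrt N+1$. By the first case,

$$R/n_0\ge\omega_r(k)\ge\omega_r(k')\ge R/n_0-D(2\sqrt N+1).$$

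The value $g(\mu_r(k))$ lies in the same interval. ∎

Let $k_t$ be the equilibrium count after $t$ decisions, $Y_t=\mu_{N-t}(k_t)$ the forecast of $n$, and $q_{t+1}$ the next joining probability. Lemma 5 gives, uniformly,

$$q_{t+1}=\Gamma(Y_t)+O(N^{-1/2}),\qquad Y_t=k_t+(N-t)\Gamma(Y_t)+O(\sqrt N).\tag{9}$$

The second identity follows by summing conditional expectations of the first. Here we use that $\Gamma$ is $O(1/N)$-Lipschitz, and that later forecasts are within $\sqrt N/2$ of $Y_t$ in conditional mean.

At $t=0$, (9) gives $Y_0=n^*+O(\sqrt N)$. If $a<a_s$, then $n^*/N\to a_s$, and Chebyshev's inequality shows that the success probability tends to one. The case $a>a_s$ was covered in Section 2.2.

### D.2 The failure exponents

Let $R=ac_aN+(\beta+o(1))\Lambda$ with $\beta>0$. Then $n^*>n_0$ for large $N$, and $R=n^*F^{-1}(n^*/N)$. Linearizing gives

$$n^*-n_0=(\delta+o(1))\Lambda,\qquad\delta=\frac{\beta\kappa}{c_a(1+\kappa)}.$$

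We use the following case of the Gärtner–Ellis theorem [8]. Suppose that $\varsigma>0$ and that, for every real $\lambda$,

$$\log\mathbb E\exp(\lambda\Lambda M_N/N)=(\lambda^2\varsigma^2/2+o(1))\log N .\tag{10}$$

Then $\Pr(M_N\le-z\Lambda)=N^{-z^2/(2\varsigma^2)+o(1)}$ for every $z>0$.

*Sealed responses.* Let $q$ be the common joining probability. The equilibrium threshold is $\omega_{N-1}(1)$ for the chain with constant probability $q$. Lemma 5 gives $Nq=N\Gamma(Nq)+O(\sqrt N)$, so $Nq=n^*+O(\sqrt N)$. The centered binomial count satisfies (10) with $\varsigma^2=a(1-a)$. Since $\delta^2/(a(1-a))=\beta^2/\beta_s^2$, the sealed exponent follows.

*Public counter.* Let $\theta$ be the first time at which $Y_t$ leaves $[n_0-\sqrt N,\ n^*+2\delta\Lambda]$, with $\theta=N$ if it never does. Put

$$p=n^*/N,\qquad K_t=k_t-pt,\qquad b_t=1+\kappa(1-t/N).$$

The increments of $Y$ are at most one in absolute value. So, uniformly for $t\le\theta$,

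$$\Gamma(Y_t)=p-\kappa(Y_t-n^*)/N+o(\Lambda/N).$$

The second identity in (9) becomes $b_t(Y_t-n^*)=K_t+o(\Lambda)$. Write $\xi_{t+1}=k_{t+1}-k_t-q_{t+1}$. For $t<\theta$, the first identity then gives

$$K_{t+1}=\Big(1-\frac{\kappa}{Nb_t}\Big)K_t+\xi_{t+1}+o(\Lambda/N)=\frac{b_{t+1}}{b_t}K_t+\xi_{t+1}+o(\Lambda/N).$$

Dividing by $b_{t+1}$ and summing,

$$Y_t-n^*=M_t+o(\Lambda)\quad(t\le\theta),\qquad M_t=\sum_{i\le t}\xi_i/b_i .\tag{11}$$

After $\theta$, continue $M$ using independent centered Bernoulli($a$) variables $\xi_i$. The $\xi_i$ are then bounded martingale differences whose conditional variances are uniformly $a(1-a)+o(1)$. Also,

$$\frac1N\sum_ib_i^{-2}\to\int_0^1\frac{du}{(1+\kappa u)^2}=\frac1{1+\kappa}.$$

Expanding each conditional moment generating function to second order proves (10) with $\varsigma^2=a(1-a)/(1+\kappa)$. Doob's inequality, applied to the exponentials, also gives

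$$\Pr\big(\max_t|M_t|\ge z\Lambda\big)\le N^{-z^2/(2\varsigma^2)+o(1)}.$$

Failure means $Y_N<n_0$. By (11), it forces $|M_\theta|\ge(\delta-o(1))\Lambda$. So its probability is at most $N^{-\delta^2/(2\varsigma^2)+o(1)}$.

Conversely, fix $0<\epsilon<\delta/2$. The event

$$M_N\le-(\delta+\epsilon)\Lambda,\qquad\max_t|M_t|<\tfrac32\delta\Lambda$$

has probability $N^{-(\delta+\epsilon)^2/(2\varsigma^2)+o(1)}$. On this event, (11) forces $Y$ to leave its interval at the lower end. From any such exit state, Chebyshev's inequality gives failure probability at least $3/4$. Letting $\epsilon\downarrow0$ proves Theorem 3. ∎

### D.3 The optimal reward

Let $\beta^*$ be as in Theorem 4. In either regime, Theorem 3 gives failure probability $N^{-(\beta/\beta^*)^2/2+o(1)}$.

We may assume $R\le V$. Write $R=ac_aN+\beta_N\Lambda$. The master's expected profit falls short of $V-ac_aN$ by

$$\mathcal L=\beta_N\Lambda+(V-R)\Pr(n<n_0).$$

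Any fixed $\beta_N=\beta>\beta^*$ gives $\mathcal L=(\beta+o(1))\Lambda$.

For the converse, take any sequence of rewards and pass to a subsequence with $\beta_N\to\beta\in[-\infty,\infty]$.

- If $\beta\ge\beta^*$, then $\mathcal L\ge(\beta^*-o(1))\Lambda$.
- If $0<\beta<\beta^*$, Theorem 3 gives $\mathcal L/\Lambda\to\infty$.
- If $\beta\le0$, we use the fact that success requires at least $n_0$ costs not exceeding $R/n_0$. For $\beta=0$, this binomial event fails with probability $N^{-o(1)}$, by (10). For $\beta<0$, its probability tends to zero, so the profit is $o(N)$. In both cases $\mathcal L/\Lambda\to\infty$.

Hence the least shortfall is $(\beta^*+o(1))\Lambda$, which proves Theorem 4. ∎
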